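\documentclass[final]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pv}{\operatorname{p.v.}}
\newcommand{\fp}{\operatorname{f.p.}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{One Isoperimetric Spectrum Determines a Real General Analytic Kernel
for All but Countably Many Pairs of Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Lagrange multipliers of a fractional isoperimetric problem
determine the kernel of its derivative. We study the unweighted quadratic problem
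on a given interval, with free right endpoint, for real kernels
$t^{\alpha-1}A(t^{\beta})$ with $0<\alpha\leqslant1$, $\beta>0$, $A$ analytic and
$A(0)>0$. We prove that the multipliers single out the kernel in this class in three
cases: when $A$ is nonconstant and $\beta\notin\Q_{>0}+\Q_{\geqslant0}\alpha$; when
$e^{i\pi/\alpha}$ is transcendental; and when $1/\alpha$ is an even integer.
Hence one spectrum determines $A$ for all but countably many pairs $(\alpha,\beta)$.
\end{abstract}

\end{frontmatter}


\section{Introduction}

The Lagrange multipliers of a quadratic isoperimetric problem form a spectrum, and it
is classical to ask how much a spectrum reveals \cite{kac}. One spectrum is often not
enough. Two are needed for a Sturm--Liouville potential \cite{borg}, and a compact
Hankel operator is far from being determined by its singular values \cite{gg,mpt}.
Analytic objects are more rigid, since their Taylor coefficients can sometimes be read
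from spectral asymptotics \cite{gu,zelditch}.

Memory kernels have been recovered from time-dependent boundary measurements
\cite{ap}, and also from spectra. Buterin reconstructs a Volterra convolution operator
from the spectrum of a rank-one perturbation \cite{buterin1}, and related results hold
for integro-differential operators of integer and fractional order
\cite{buterin2,ignatiev}. These are the closest inverse theorems known to us.
They concern non-self-adjoint equations in which the memory acts in one direction.

The fractional calculus of variations leads instead to self-adjoint equations, with a
left and a right derivative. For these, the work we know treats the direct problem.
For the power kernel, see \cite{dostanic,tok} for the leading asymptotics and
Chigansky and Kleptsyna \cite{ck} for the second term. For the fractional Laplacian on
an interval, Zhang recently found a further, alternating, term \cite{zhang}.

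Nda\"{\i}rou and Torres \cite{nt} introduced isoperimetric problems for the general
analytic kernels $t^{\alpha-1}A(t^{\beta})$ of Fernandez, \"Ozarslan and Baleanu
\cite{fob}. The derivative then depends on a whole analytic function $A$, which raises
a question that seems not to have been asked: \emph{do the multipliers determine $A$?}
We consider the unweighted quadratic problem on a given interval, with free right
endpoint, and real kernels with $0<\alpha\leqslant1$, $\beta>0$ and $A(0)>0$. We prove
that the answer is yes for all but countably many pairs $(\alpha,\beta)$. This includes
every $\beta$ when $\alpha=1/2$ or $\alpha$ is an algebraic irrational.
The remaining pairs are left open.

The difficulty is that the asymptotics of the multipliers are not local. They mix the
Taylor coefficients of $A$ with the values of the kernel along the whole interval, and
the two kinds of terms can occur at the same order. We show that two sets of data enter
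in a triangular way: the coefficients of the kernel at the left endpoint, and the
derivatives of the associated kernel at the right endpoint. Outside a countable set of
orders, at least one of them can be isolated.

Section~\ref{sec:pre} fixes definitions and notation. Section~\ref{sec:fund} studies a
Wiener--Hopf factor attached to the kernel. In Section~\ref{sec:main} we derive an
exact equation for the large multipliers (Lemma~\ref{lem:char}), expand it
(Lemma~\ref{lem:exp}), and prove uniqueness (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}).


\section{Preliminaries}
\label{sec:pre}

Throughout, the interval $[0,T]$ is fixed. We use the real case of the calculus of
\cite{fob}.

\begin{definition}[See \cite{fob,nt}]
\label{def:kernel}
Let $0<\alpha\leqslant1$ and $\beta>0$. Let $A(x)=\sum_{n\geqslant0}a_nx^n$ have real
coefficients, $a_0>0$, and radius of convergence larger than $T^{\beta}$. We call
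$k(t)=t^{\alpha-1}A(t^{\beta})$ a real general analytic kernel. Its left fractional
integral is
\[
Ku(t)={}^{A}I^{\alpha,\beta}_{0+}u(t)=\int_0^tk(t-\tau)u(\tau)\,d\tau .
\]
\end{definition}

By the duality relation \cite[Lemma~9]{nt}, the right integral
${}^{A}I^{\alpha,\beta}_{T-}$ is the adjoint $K^*$ in $L^2(0,T)$.

\begin{notation}
Let $A_\Gamma(x)=\sum a_n\Gamma(\alpha+n\beta)x^n$ and $c=a_0\Gamma(\alpha)$.
Define $c_\gamma$ by the formal identity
\[
\log\bigl(A_\Gamma(x)/c\bigr)=\sum_{n\geqslant1}c_{n\beta}\,x^n ,
\]
with $c_\gamma=0$ for all other $\gamma$. Let $G$ be the set of finite sums, including
$0$, of numbers $\gamma$ with $c_\gamma\neq0$.
\end{notation}

The kernel is determined by $\alpha$, $c$ and the $c_\gamma$. Also, $G=\{0\}$ if and
only if $A$ is constant.

\begin{definition}[See \cite{fob,nt}]
The associated kernel $\bar k(t)=t^{-\alpha}\bar A(t^\beta)$ is given by
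$\sum\bar a_n\Gamma(1-\alpha+n\beta)x^n=1/A_\Gamma(x)$. For $\alpha=1$ its first term
is understood as $c^{-1}$ times the Dirac mass. The left Caputo and right
Riemann--Liouville derivatives are
\[
{}^{A}_{C}D^{\alpha,\beta}_{0+}x=\frac{d}{dt}\Bigl(\bar k*\bigl(x-x(0)\bigr)\Bigr),
\qquad
{}^{A}_{RL}D^{\alpha,\beta}_{T-}x
=-\frac{d}{dt}\,{}^{\bar A}I^{1-\alpha,\beta}_{T-}x .
\]
We have $k*\bar k=1$. For $t>0$ we write $\nu(t)=\bar k'(t)$.
\end{definition}

A hat denotes the Laplace transform, and $H^2$ is the Hardy space of the right
half-plane. Asymptotic expansions are in the functions $\xi^{-e}\log^r\xi$, with $e$
real and $r\geqslant0$ an integer. Their coefficients are determined by the values
along any sequence $\xi\to\infty$. The finite part $\fp$ of an integral is the constant
term obtained when the integral is cut off at its divergent end and expanded in powers
and the logarithm of the cutoff. At an interior simple pole we take the principal value.

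Let $S^m$ be the space of smooth $f$ on $\R$ with
$|f^{(r)}(\omega)|\leqslant C_r(1+|\omega|)^{m-r}$ for all $r$. Let $\mathcal S$ be the
Schwartz space of $[0,\infty)$. We need two standard facts.
\begin{itemize}
\item[(S1)] If $\check f(t)=\frac1{2\pi}\int e^{i\omega t}f(\omega)\,d\omega$, then
$f\mapsto\check f(T+\cdot)$ is continuous from $S^m$ to $\mathcal S$.
\item[(S2)] For even $f$, the $S^0$ seminorms of
\[
\mathcal Hf(\omega)=\frac{\omega}{\pi}\pv\int_0^\infty
\frac{f(\eta)}{\eta^2-\omega^2}\,d\eta
\]
are bounded by $S^{-1}$ seminorms of $f'$.
\end{itemize}
The first follows by integration by parts. For the second, when $\omega\geqslant1$ write
$\mathcal Hf(\omega)=\frac1\pi\int_0^\infty\frac{f(\omega z)-f(\omega)}{z^2-1}\,dz$,
which commutes with $\omega\,d/d\omega$. For $|\omega|\leqslant1$, use that $\mathcal H$
is a multiple of the Hilbert transform, which commutes with $d/d\omega$.


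\section{Fundamental Properties}
\label{sec:fund}

The series $A_\Gamma$ may diverge. We first realize it as the expansion of a function
without zeros.

\begin{lemma}[The symbol]
\label{lem:symbol}
There are $T'>T$ and a real function in $L^1(0,\infty)$, equal to $k$ on $(0,T')$,
whose Laplace transform $\sigma$ is smooth on the imaginary axis and satisfies
$|\sigma(s)|\asymp|1+s|^{-\alpha}$ for $\operatorname{Re}s\geqslant0$. For $\xi>0$ we
have $\sigma(i\xi)=c\,(i\xi)^{-\alpha}e^{M(\xi)-iN(\xi)}$, with $M$, $N$ real and
\begin{equation}
\label{eq:MN}
M(\xi)\sim\sum_\gamma c_\gamma\cos\frac{\pi\gamma}2\,\xi^{-\gamma},\qquad
N(\xi)\sim\sum_\gamma c_\gamma\sin\frac{\pi\gamma}2\,\xi^{-\gamma}.
\end{equation}
These expansions can be differentiated term by term. On $(0,T')$, the function $\nu$ is
analytic and equals the inverse transform of $1/\sigma$.
\end{lemma}

\begin{proof}
Choose $T<T'<T''$ with $(T'')^\beta$ smaller than the radius of convergence of $A$.
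The formal series $\sum f_nx^n$ with finite norm
$\sum|f_n|(T'')^{n\beta}/\Gamma(1+n\beta)$ form a Banach algebra, because
$\Gamma(1+x+y)\geqslant\Gamma(1+x)\Gamma(1+y)$ for $x,y\geqslant0$. Since
$\|x^n\|^{1/n}\to0$, its only character is $f\mapsto f_0$. The algebra contains
$A_\Gamma$, hence also $1/A_\Gamma$ and $\log(A_\Gamma/c)$. So the series for $\bar k$
and for $g_0(t)=\sum c_\gamma t^{\gamma-1}/\Gamma(\gamma)$ converge on $(0,T'')$.

The map $x^n\mapsto t^{n\beta-1}/\Gamma(n\beta)$ is a continuous homomorphism into the
convolution algebra of $(0,T'')$. On that interval, therefore,
$k=c\,\frac{t^{\alpha-1}}{\Gamma(\alpha)}*\exp_*g_0$, where $\exp_*$ is the convolution
exponential. Let $\chi$ be real and smooth, equal to $1$ on $[0,T']$ and supported in
$[0,T'')$. Put
\[
g(t)=\chi(t)\Bigl(g_0(t)+\alpha\,\frac{1-e^{-t}}{t}\Bigr),\qquad
\sigma(s)=c\,(1+s)^{-\alpha}e^{\hat g(s)} .
\]
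The transform of $(1-e^{-t})/t$ is $\log(1+1/s)$, and convolutions on $(0,T')$ depend
only on values on $(0,T')$. Hence $\sigma$ is the transform of an integrable extension
of $k$. For the same reason, $1/\sigma$ is the transform of an extension of the
distribution $\bar k'$. The function $\hat g$ is bounded for
$\operatorname{Re}s\geqslant0$. Finally, \eqref{eq:MN} and its derivatives are the
classical endpoint expansions \cite[\S2.8]{erdelyi} of the Fourier integrals of
$t^rg(t)$.
\end{proof}

From now on $\xi$ is large, and
\[
\mu=\pm|\sigma(i\xi)|,\qquad \psi(\eta)=|\sigma(i\eta)|^{-2},\qquad
L(\eta,\xi)=\log\frac{1-\mu^2\psi(\eta)}{1-\eta^2/\xi^2}.
\]
The idea of factorizing this quotient is taken from Kwa\'snicki's work on the half-line
\cite{kwasnicki}. Its numerator and denominator have the same sign and the same simple
zeros, so $L$ is real, even in $\eta$, and smooth.

\begin{lemma}[Inner and outer expansions]
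\label{lem:L}
For $|\eta|\leqslant\xi/2$,
\begin{equation}
\label{eq:inner}
L(\eta,\xi)=\sum_{j\geqslant1}\frac{(\eta/\xi)^{2j}-\mu^{2j}\psi(\eta)^j}{j}.
\end{equation}
For fixed $0<\kappa<1$, uniformly in $z\geqslant\xi^{\kappa-1}$,
\begin{equation}
\label{eq:outer}
L(\xi z,\xi)\sim\sum_{\gamma\in G}\xi^{-\gamma}L_\gamma(z),\qquad
L_0(z)=\log\frac{1-z^{2\alpha}}{1-z^2},
\end{equation}
and $z\partial_z$, $\xi\partial_\xi$ can be applied term by term. For $\gamma>0$,
$L_\gamma$ is a polynomial without constant term in the functions
$z^{2\alpha}(1-z^{-\gamma'})/(1-z^{2\alpha})$, $\gamma'\in G$.

As functions of $\eta\in\R$, $\partial_\eta L$ is bounded in $S^{-1}$ and
$\xi\partial_\xi L$ is bounded in $S^0$. Moreover, $L$ differs from the sum of the
terms $j<J$ of \eqref{eq:inner} by $O(\xi^{-2\alpha J})$ in $S^{2J}$.
\end{lemma}

\begin{proof}
For $|\eta|\leqslant\xi/2$ we have $\mu^2\psi\leqslant4^{-\alpha}+o(1)$, and the $r$th
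derivative of $\mu^2\psi$ is $O(\xi^{-2\alpha}(1+|\eta|)^{2\alpha-r})$. This gives
\eqref{eq:inner}, and the three bounds in that range. Next,
\begin{equation}
\label{eq:exact}
L(\xi z,\xi)=L_0(z)+\log\Bigl(1-\frac{z^{2\alpha}}{1-z^{2\alpha}}
\bigl(e^{2M(\xi)-2M(\xi z)}-1\bigr)\Bigr).
\end{equation}
Inserting \eqref{eq:MN} gives \eqref{eq:outer}. Near $z=1$ the zero of the denominator
is removed by writing $M(\xi z)-M(\xi)=\int_1^z\xi M'(\xi t)\,dt$.

For $|\eta|\geqslant\xi/2$, \eqref{eq:outer} shows that $L=O(1+\log|2\eta/\xi|)$, and
that all its derivatives by $\eta\partial_\eta$ and $\xi\partial_\xi$ are bounded.
The terms $j<J$ of \eqref{eq:inner} are $O(|\eta/\xi|^{2J})$ there, as are their
derivatives by $\eta\partial_\eta$. The three bounds follow in this range too.
\end{proof}

The next lemma is a variant of the singular asymptotics lemma of Br\"uning and Seeley
\cite{bs}.

\begin{lemma}[Integration over two scales]
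\label{lem:scales}
Let $W=\xi/(\eta^2-\xi^2)$, or $W=(1+\eta^2)^{-m}$ with $m\geqslant1$ an integer. Then
\[
\pv\int_0^\infty LW\,d\eta\sim I_{\mathrm{in}}+I_{\mathrm{out}}+I_{\log}\log\xi .
\]
The series $I_{\mathrm{in}}$ is obtained by expanding $LW$ at fixed $\eta$ and taking
the finite part of each integral. The series $I_{\mathrm{out}}$ is obtained in the same
way after substituting $\eta=\xi z$ and expanding at fixed $z$. The series $I_{\log}$
collects the coefficients of $dz/z$, at $z=0$, in the latter expansion.
\end{lemma}

\begin{proof}
Split the integral at $\rho=\xi^\kappa$, $0<\kappa<1$. Use \eqref{eq:inner} below $\rho$
and \eqref{eq:outer} above $\rho$, with the corresponding expansions of $W$. Taking
enough terms makes the error smaller than any given power of $\xi$. The estimate on
$z\partial_z$ controls the error in the principal value.

Each inner integrand has an expansion at $\eta=\infty$, and each outer integrand one at
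$z=0$, in powers with exponents in the field $\mathbb F=\Q(\alpha,\beta)$. Thus each
integral is its finite part, plus a multiple of the logarithm of the cutoff, plus a
series of nonzero powers of the cutoff. The cutoffs are $\rho$ and $\rho/\xi$. The
total expansion therefore consists of
\[
I_{\mathrm{in}}+I_{\mathrm{out}}+\bigl(\kappa I'+(1-\kappa)I_{\log}\bigr)\log\xi,
\]
where $I'$ does not depend on $\kappa$ and all exponents lie in $\mathbb F$, together
with terms $\xi^{e+\kappa e'}$, where $e,e'\in\mathbb F$ and $e'\neq0$.

The integral does not depend on $\kappa$. Compare two values $\kappa_1,\kappa_2$ such
that $1,\kappa_1,\kappa_2$ are linearly independent over $\mathbb F$. By uniqueness of
expansions, the terms with $e'\neq0$ cancel and $I'=I_{\log}$.
\end{proof}

\begin{notation}
We set $\Phi(\cdot,\xi)=\mathcal HL(\cdot,\xi)$ and
\[
V(\xi)=-\frac2\pi\sum_{0<\gamma\in G}\xi^{-\gamma}
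\fp\int_0^\infty\frac{L_\gamma(z)}{z^2-1}\,dz,\qquad
p_{l\gamma}=\frac1\pi\fp\int_0^\infty\frac{L_\gamma(z)}{z^{l+1}}\,dz .
\]
We let $\pi q_{l\gamma}$ be the coefficient of $z^l$ in the expansion of $L_\gamma$ at
$0$.
\end{notation}

\begin{lemma}[The phase]
\label{lem:phase}
The functions $\Phi$ and $\xi\partial_\xi\Phi$ are bounded in $S^0$. There are
constants $d_{jl}$, and a series $V^\flat$ in the powers $\xi^{-\gamma}$,
$0<\gamma\in G$, such that
\begin{equation}
\label{eq:diag}
-2\Phi(\xi,\xi)\sim\frac{(1-\alpha)\pi}2+V+V^\flat\log\xi
+\sum_{j,l\geqslant1}d_{jl}\,\mu^{2j}\xi^{-l}.
\end{equation}
If $\alpha\notin\Q$ and $G\subset\Q$, then $V^\flat=0$. There are also symbols $h_j$
such that
\begin{equation}
\label{eq:off}
\Phi(\omega,\xi)\sim\sum_{j\geqslant1}\mu^{2j}h_j(\omega)
+\sum_{l=1,3,\dots}\ \sum_{\gamma\in G}
(p_{l\gamma}+q_{l\gamma}\log\xi)\,\xi^{-\gamma}\Bigl(\frac\omega\xi\Bigr)^{l}.
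\end{equation}
This means that, for each $R$, a finite part of the series has error $O(\xi^{-R})$ in
some $S^m$.
\end{lemma}

\begin{proof}
The bounds follow from (S2) and Lemma~\ref{lem:L}. Formula \eqref{eq:diag} is
Lemma~\ref{lem:scales} for the first weight. The terms $(\eta/\xi)^{2j}$ contribute
nothing, since a monomial has finite part zero. The constant comes from
$L_0(1/z)=L_0(z)+(2-2\alpha)\log z$, which gives
\[
\pv\int_0^\infty\frac{L_0(z)}{z^2-1}\,dz
=(2-2\alpha)\int_0^1\frac{\log z}{1-z^2}\,dz=-\frac{(1-\alpha)\pi^2}4 .
\]
If $\alpha\notin\Q$ and $G\subset\Q$, then for $\gamma>0$ the expansion of $L_\gamma$ at
$0$ has only irrational exponents. Hence $V^\flat=0$.

For \eqref{eq:off}, expand $1/(\eta^2-\omega^2)$ in powers of
$(1+\omega^2)/(1+\eta^2)$:
\[
\Phi=\frac\omega\pi\sum_{m=1}^J(1+\omega^2)^{m-1}\int_0^\infty
\frac{L\,d\eta}{(1+\eta^2)^m}
+(1+\omega^2)^J\,\mathcal H\Bigl[\frac{L}{(1+\eta^2)^J}\Bigr].
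\]
In the last term replace $L$ by the terms $j<J$ of \eqref{eq:inner}. By
Lemma~\ref{lem:L} and (S2), the error is $O(\xi^{-2\alpha J})$ in $S^{2J}$. Apply
Lemma~\ref{lem:scales} to the other terms.

For $j<J$, the total contribution of $\mu^{2j}\psi^j$ is $\mu^{2j}$ times a symbol.
That of $(\eta/\xi)^{2j}$ is a multiple of
$\fp\int_0^\infty\eta^{2j}(\eta^2-\omega^2)^{-1}d\eta=0$. For large $\eta$, the weights
in the sum over $m$ add up to
$\frac1\pi\sum_{l\text{ odd},\,l<2J}\omega^l\eta^{-l-1}+O(\eta^{-2J-2})$. So the outer
and logarithmic contributions are the terms $l<2J$ of the double sum in \eqref{eq:off},
up to $O(\xi^{-2J})$ in $S^{2J}$. As $J$ is arbitrary, \eqref{eq:off} follows.
\end{proof}


\section{Main Results}
\label{sec:main}

We study the isoperimetric problem
\begin{equation}
\label{eq:ip}
\int_0^T\bigl({}^{A}_{C}D^{\alpha,\beta}_{0+}x\bigr)^2dt\longrightarrow\text{extr},
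\qquad\int_0^Tx^2\,dt=1,\qquad x(0)=0 .
\end{equation}
Unlike in the isoperimetric problem of \cite{nt}, the integrals are unweighted and
$x(T)$ is free. The admissible curves are $x=Ku$ with $u\in L^2(0,T)$. This is how the
initial condition is understood, and the derivative of $x$ is then $u=(\bar k*x)'$.

Stationarity with multiplier $\Lambda$ means $u=\Lambda K^*Ku$. Equivalently, the
Euler--Lagrange equation and the transversality condition hold:
\[
{}^{A}_{RL}D^{\alpha,\beta}_{T-}u=\Lambda x,\qquad
{}^{\bar A}I^{1-\alpha,\beta}_{T-}u(T)=0 .
\]
Since $K$ is compact and injective, the multipliers form a sequence
$0<\Lambda_1\leqslant\Lambda_2\leqslant\cdots$, and the $\Lambda_n^{-1/2}$ are the
singular values of $K$. The operator $\mathcal Ku(t)=Ku(T-t)$ is self-adjoint and
$\mathcal K^2=K^*K$. So the multipliers are the numbers $\mu^{-2}$, where $\mu$ runs
over the eigenvalues of $\mathcal K$.


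\subsection{The characteristic equation}

Every small real $\mu\neq0$ equals $\pm|\sigma(i\xi)|$ for exactly one large $\xi$. Put
\[
B(\omega)=\frac{\mu}{\sigma(i\omega)}\,e^{-2i\Phi(\omega,\xi)},\qquad b=\check B .
\]
Then $b$ is real. By Lemma~\ref{lem:phase} and (S1), both $b(T+\cdot)$ and
$\xi\partial_\xi b(T+\cdot)$ are $O(\xi^{-\alpha})$ in $\mathcal S$. Hence
\begin{equation}
\label{eq:y}
y(t)+b(T+t)+\int_0^\infty b(T+t+\tau)y(\tau)\,d\tau=0,\qquad t>0,
\end{equation}
has a unique solution in $L^2(0,\infty)$, given by its Neumann series. Both $y$ and
$\xi\partial_\xi y$ are $O(\xi^{-\alpha})$ in $\mathcal S$. Let $Y=1+\hat y$ and
\[
\Theta_\pm(\xi)=T\xi+\frac{\pi\alpha}2+N(\xi)-2\Phi(\xi,\xi)-2\arg Y(i\xi),
\]
where the sign is that of $\mu$. The bounds above give
\begin{equation}
\label{eq:mono}
\Theta_\pm=T\xi+O(1),\qquad\Theta_\pm'=T+o(1),\qquad\Theta_+-\Theta_-=o(1).
\end{equation}
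The reduction to an integral equation with a small kernel is in the spirit of \cite{ck}.

\begin{lemma}[Characteristic equation]
\label{lem:char}
For large $\xi$, the number $\mu=\pm|\sigma(i\xi)|$ is an eigenvalue of $\mathcal K$ if
and only if $e^{i\Theta_\pm(\xi)}=\mp1$. It is then simple.
\end{lemma}

\begin{proof}
We work on the axis $s=i\omega$, regard $B$ as a function of $s$, and write
$\tilde F(s)=F(-s)$. Put $P=\sigma/\mu$ and
\[
\phi(s)=\exp\Bigl(\frac s\pi\int_0^\infty
\frac{L(\eta,\xi)}{s^2+\eta^2}\,d\eta\Bigr),\qquad\operatorname{Re}s>0 .
\]
This is an outer function with boundary values $e^{L/2+i\Phi}$. For fixed $\xi$, the
function $L-(\alpha-1)\log(1+\eta^2)$ is bounded, so
$|\phi(s)|\asymp|1+s|^{\alpha-1}$. On the axis, $B=\tilde\phi/(P\phi)$ and
\begin{equation}
\label{eq:fact}
P\tilde P-1=\Bigl(1+\frac{s^2}{\xi^2}\Bigr)P\phi\,\tilde P\tilde\phi,\qquad
P\,\frac{\phi}{\tilde\phi}=\tilde B+\Bigl(1+\frac{s^2}{\xi^2}\Bigr)P\phi^2 .
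\end{equation}

A function $U\in H^2$ is the transform of a solution $u\in L^2(0,T)$ of
$\mathcal Ku=\mu u$ if and only if
\begin{equation}
\label{eq:E1}
PU-e^{-sT}\tilde U=e^{-sT}Q\quad\text{for some }Q\in H^2 .
\end{equation}
Indeed, \eqref{eq:E1} forces $e^{-sT}\tilde U\in H^2$, so that $u$ is supported in
$[0,T]$. It then says that $\mu^{-1}Ku(t)=u(T-t)$ for $0<t<T$.

Eliminating $\tilde U$ between \eqref{eq:E1} and its reflection gives
\[
(P\tilde P-1)U=e^{-sT}\tilde PQ+\tilde Q .
\]
Conversely, $P$ times this equation, minus $e^{-sT}$ times its reflection, is
\eqref{eq:E1} multiplied by $P\tilde P-1$. Set $X=Q/(P\phi)$, which runs over
$(1+s)H^2$. By \eqref{eq:fact}, equation \eqref{eq:E1} is equivalent to
\begin{equation}
\label{eq:E3}
\Bigl(1+\frac{s^2}{\xi^2}\Bigr)P\phi\,U=Z,\qquad
Z:=e^{-sT}P\,\frac\phi{\tilde\phi}\,X+\tilde X .
\end{equation}

Call a function causal if it lies in $(1+s)^mH^2$ for some $m$. We claim that $Z$ is
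causal exactly when $X$ is a multiple of $Y$. By the second identity in
\eqref{eq:fact}, $Z$ is causal if and only if $\tilde X+e^{-sT}\tilde BX$ is. This
means that the inverse transform of $X+e^{sT}B\tilde X$ vanishes for $t>0$. Write
$X=\hat f$, where $f=f_0+f_0'$ and $f_0\in L^2(\R)$ vanishes for $t<0$. The condition
becomes
\[
f(t)=-\langle f,\,b(T+t+\cdot)\rangle,\qquad t>0 .
\]
The right-hand side lies in $\mathcal S$. So $f$ is a function in $\mathcal S$ plus a
distribution supported at $0$. The latter is a multiple of the Dirac mass, because
$f\in W^{-1,2}(\R)$. Unique solvability of \eqref{eq:y} now proves the claim.

Let $u$ be an eigenfunction. Then $Z$ is causal by \eqref{eq:E3}, so we may normalize
$X=Y$. This determines $U$, and $\mu$ is simple. As $U$ is continuous, $Z(i\xi)=0$.
Since $P(i\xi)=\pm e^{-i\pi\alpha/2-iN(\xi)}$ and
$Y(-i\xi)=\overline{Y(i\xi)}\neq0$, this is the equation $e^{i\Theta_\pm}=\mp1$.

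Conversely, assume this equation and take $X=Y$. Then $Z$ is causal, is smooth and
bounded on the axis, and vanishes at $\pm i\xi$. Define $U$ by \eqref{eq:E3}. The
factor that multiplies $U$ is outer, has only simple zeros at $\pm i\xi$, and is
comparable to $|s|$ at infinity. So $U$ is in the Smirnov class and has square
integrable boundary values. By Smirnov's theorem $U\in H^2$. It satisfies
\eqref{eq:E1}, and $U\neq0$ because $Q\neq0$.
\end{proof}


\subsection{Expansion of the characteristic equation}

Define series $E_r(\xi)$ and $e_n(\xi)$ by
\begin{equation}
\label{eq:en}
\begin{gathered}
\sum_{r\geqslant0}E_r(\xi)z^r=\exp\Bigl(-2i\sum_{l=1,3,\dots}\ \sum_{\gamma\in G}
(p_{l\gamma}+q_{l\gamma}\log\xi)\,\xi^{-\gamma}z^l\Bigr),\\
e_n=i^{-n}(E_n+E_{n-2}+\cdots).
\end{gathered}
\end{equation}
Note that $i^{-r}E_r$ is real and that $e_n$ has degree at most $n$ in $\log\xi$.

\begin{lemma}[Separation of the two endpoints]
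\label{lem:exp}
We have
\begin{multline}
\label{eq:Theta}
\Theta_\pm\sim T\xi+\frac\pi2+N+V+V^\flat\log\xi\\
-2\mu\sum_{n\geqslant0}e_n(\xi)\,\nu^{(n)}(T)\,\xi^{-n-1}
+\sum_{j\geqslant2}\mu^j\,\Omega_j(\xi).
\end{multline}
Each $\Omega_j$ is independent of the sign of $\mu$. It is a series in the functions
$\xi^{-l-\gamma}\log^r\xi$, with $\gamma\in G$ and integers $l>r\geqslant0$.
\end{lemma}

\begin{proof}
By \eqref{eq:off}, $\Phi=O(\xi^{-\alpha/2})$ in some $S^m$. The Taylor remainder of
order $J$ of $e^{-2i\Phi}$ is $\Phi^J$ times a smooth function of $\Phi$, and that
function of $\Phi$ is bounded in $S^0$. So we may insert \eqref{eq:off} into $B$ and
expand.

By (S1), $b(T+\cdot)$ then has an expansion in $\mathcal S$, in the functions
$\mu^j\xi^{-l-\gamma}\log^r\xi$ with $j\geqslant1$ and $l\geqslant r$. By the Neumann
series, so has $y$. Integration by parts gives
\[
Y(i\xi)\sim1+\sum_{m\geqslant0}y^{(m)}(0)(i\xi)^{-m-1}.
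\]
Hence $\arg Y(i\xi)=\operatorname{Im}\log Y(i\xi)$ has an expansion of the same kind,
with $l>r$.

It remains to collect the terms with $j=1$. By Lemma~\ref{lem:symbol}, near $t=T$ those
of $b$ are $\mu\sum_rE_r(i\xi)^{-r}\nu^{(r)}(t)$. By \eqref{eq:y}, those of $y$ are
those of $-b(T+\cdot)$. So those of $\log Y(i\xi)$ are
\[
-\mu\sum_{n\geqslant0}(E_0+\dots+E_n)(i\xi)^{-n-1}\nu^{(n)}(T),
\]
with imaginary part $\mu\sum_ne_n\nu^{(n)}(T)\xi^{-n-1}$. Adding \eqref{eq:diag} gives
\eqref{eq:Theta}.
\end{proof}

The series $\Omega_j$ contain the integrals of the kernel over the whole interval.
We shall only need their exponents.


\subsection{Uniqueness of the kernel}

\begin{theorem}[Determination of the kernel by the multipliers]
\label{thm:main}
Let $k_1$ and $k_2$ be real general analytic kernels on $[0,T]$, possibly with
different orders, and write $k_1(t)=t^{\alpha-1}A(t^\beta)$. Suppose that one of the
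following holds:
\begin{itemize}
\item[(i)] $A$ is nonconstant and
$\beta\notin\mathcal C:=\Q_{>0}+\Q_{\geqslant0}\,\alpha$;
\item[(ii)] $e^{i\pi/\alpha}$ is transcendental;
\item[(iii)] $1/\alpha$ is an even integer.
\end{itemize}
If the multipliers of problem \eqref{eq:ip} satisfy
$\Lambda_n(k_1)-\Lambda_n(k_2)=O(n^{-R})$ for every $R$, then $k_1=k_2$.
\end{theorem}

\begin{proof}
Subscripts $1$ and $2$ distinguish the objects attached to the two kernels.

\emph{Step 1: a formal identity.} For either kernel, define $\zeta$ by
$|\mu|=c\zeta^{-\alpha}$, that is,
\begin{equation}
\label{eq:zeta}
\zeta=\xi\,e^{-M(\xi)/\alpha}.
\end{equation}
Then $\xi/\zeta$ has an expansion in the powers $\zeta^{-\gamma}$, $\gamma\in G$, with
constant term $1$. We regard $\Theta_\pm$ as functions of $\zeta$.

By \eqref{eq:mono}, for large $n$ the equation $\Theta_\pm=n\pi$, with the sign
$(-1)^{n+1}$, has exactly one large root. These roots increase with $n$ and are
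asymptotic to $\pi n/T$. By Lemma~\ref{lem:char}, the corresponding numbers
$c^{-2}\zeta^{2\alpha}$ are the large multipliers, up to a fixed shift of the index.
In particular $\Lambda_n\sim c^{-2}(\pi n/T)^{2\alpha}$, so the two kernels have the
same $\alpha$ and the same $c$.

It follows that, for some integer $n_0$, root number $n+n_0$ of $k_2$ differs from root
number $n$ of $k_1$ by $O(n^{-R})$ for all $R$. Put $\varepsilon=(-1)^{n_0}$. The
derivatives of the $\Theta$'s are bounded, so along odd and even $n$ we obtain the
identities of formal series in $\zeta$
\begin{equation}
\label{eq:formal}
\Theta_{2,\pm\varepsilon}=\Theta_{1,\pm}+n_0\pi .
\end{equation}

\emph{Step 2: the right endpoint suffices.} We show that $k_1=k_2$ if $\alpha<1$ and
\begin{equation}
\label{eq:jets}
\nu_2^{(n)}(T)=\varepsilon\,\nu_1^{(n)}(T)\quad\text{for all }n\geqslant0 .
\end{equation}
By analyticity, $\nu_2=\varepsilon\nu_1$ on $(0,T]$. Both $\nu_1$ and $\nu_2$ are
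asymptotic to $t^{-1-\alpha}/(c\,\Gamma(-\alpha))$ at $0$. Hence $\varepsilon=1$ and
$\bar k_2=\bar k_1+d$ for a constant $d$.

The expansions of $1/\sigma_2$ and $1/\sigma_1$ then differ by $d$, so
\[
M_2-M_1=-dc\cos(\pi\alpha/2)\,\xi^{-\alpha}+o(\xi^{-\alpha}).
\]
If $d\neq0$, then \eqref{eq:zeta} gives
$|\xi_2(\zeta)-\xi_1(\zeta)|\asymp\zeta^{1-\alpha}$. But this difference is bounded, by
\eqref{eq:mono} and \eqref{eq:formal}. So $d=0$ and $k_1=k_2$.

\emph{Step 3: case (i).} By \eqref{eq:Theta}, the series $\Theta_\pm/\zeta$ is
$T\xi/\zeta$ plus terms $\zeta^{-e}\log^r\zeta$ with $e\in\mathcal C+G$. The set
$\mathcal C$ is closed under addition and under multiplication by positive rationals.
Hence, with $\mathbb N_0=\{0,1,\dots\}$,
\begin{equation}
\label{eq:disj}
\beta\mathbb N_0\cap(\mathcal C+\beta\mathbb N_0)=\emptyset
\quad\text{whenever }0<\beta\notin\mathcal C .
\end{equation}

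Consider a kernel that satisfies (i), and let $\gamma$ be the least positive element of
$G$. Then $\gamma\notin\mathcal C$, so $\gamma$ is irrational and
$c_\gamma\cos(\pi\gamma/2)\neq0$. By \eqref{eq:zeta} and \eqref{eq:disj}, $\gamma$ is
the least positive exponent $e\notin\mathcal C$ that occurs in $\Theta_\pm/\zeta$.
For a kernel that fails (i), no such exponent occurs.

By \eqref{eq:formal}, $k_2$ therefore satisfies (i), with the same $\gamma$ as $k_1$.
So $\beta_1$ and $\beta_2$ are integer multiples of a common number outside
$\mathcal C$, to which we apply \eqref{eq:disj}. Now \eqref{eq:formal} gives
$\xi_1(\zeta)=\xi_2(\zeta)$ as formal series, hence $M_1=M_2$ as formal series. All the
exponents involved are irrational, so no cosine in \eqref{eq:MN} vanishes. The
$c_\gamma$ thus agree, and $k_1=k_2$.

\emph{Step 4: case (iii).} The difference $\Theta_+-\Theta_-$ consists of the terms
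$\mu^j\xi^{-l-\gamma}\log^r\xi$ of \eqref{eq:Theta} with $j$ odd, and all of them have
$l>r$. So the coefficient of $\zeta^{-\alpha-n-1}\log^n\zeta$ comes only from $j=1$,
$l=n+1$, $r=n$ and $\gamma=0$. By \eqref{eq:en}, it equals
\[
-4c\,\frac{(-2q_{10})^n}{n!}\,\nu^{(n)}(T).
\]
As $1/(2\alpha)$ is an integer, the series of $\log(1-z^{2\alpha})$ contains the term
$-2\alpha z$. Hence $q_{10}=-2\alpha/\pi\neq0$. So \eqref{eq:formal} implies
\eqref{eq:jets}, and Step 2 applies.

\emph{Step 5: preparation for case (ii).} Now $\alpha$ is irrational. Put
$\theta=\pi/(2\alpha)$ and $w=e^{i\pi/\alpha}$, so that
\[
\cot l\theta=i\,\frac{w^l+1}{w^l-1},\qquad l\geqslant1 .
\]
A polynomial over $\Q(i)$ in these cotangents is a rational function over $\Q(i)$
evaluated at the transcendental number $w$. Looking at its value at $w=0$, we obtain:
\begin{itemize}
\item[($*$)] such a polynomial is nonzero if it is nonzero when every cotangent is
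replaced by $-i$.
\end{itemize}
By Step 3, we may assume that neither kernel satisfies (i). Each is then of
\emph{rational type}, meaning $G\subset\Q$, or of \emph{mixed type}, meaning
$G\setminus\{0\}\subset\Q_{>0}+\Q_{>0}\,\alpha$. The power kernel
$c\,t^{\alpha-1}/\Gamma(\alpha)$ is of both types.

The \emph{rational part} of $\Theta_\pm$ is the sum of its terms with a rational power
of $\zeta$. By \eqref{eq:Theta} and Lemma~\ref{lem:phase}, it is $T\xi+\pi/2+N+V$ for
rational type, and $T\zeta+\pi/2$ for mixed type.

\emph{Step 6: two kernels of rational type.} We prove that they coincide as soon as
their rational parts differ by a constant. Work with formal series in $\xi=\xi_1$ and
write $\xi_2=\xi+\delta$. Then
\begin{gather}
M_2(\xi+\delta)-M_1(\xi)=\alpha\log(1+\delta/\xi),\label{eq:r1}\\
T\delta+(N_2+V_2)(\xi+\delta)-(N_1+V_1)(\xi)=\text{constant}.\label{eq:r2}
\end{gather}
If $M_1=M_2$, then $\delta=0$ and $V_1=V_2$. Hence $N_1=N_2$, and the $c_\gamma$ agree.

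Suppose instead that $M_2-M_1=d\,\xi^{-\gamma}+o(\xi^{-\gamma})$ with $d\neq0$.
By \eqref{eq:MN}, $\gamma$ is not an odd integer. Equations \eqref{eq:r1} and
\eqref{eq:exact} give
\[
\delta=\frac d\alpha\,\xi^{1-\gamma}+o(\xi^{1-\gamma}),\qquad
V_2-V_1=d\,v_\gamma\,\xi^{-\gamma}+o(\xi^{-\gamma}),
\]
where
\[
v_\gamma=\frac4\pi\fp\int_0^\infty
\frac{z^{2\alpha}(1-z^{-\gamma})}{(1-z^{2\alpha})(z^2-1)}\,dz .
\]
Replacing $\xi+\delta$ by $\xi$ in $N_2+V_2$ changes it by $o(\xi^{-\gamma})$.
So \eqref{eq:r2} becomes
\begin{equation}
\label{eq:r3}
T\delta+N_2-N_1+d\,v_\gamma\,\xi^{-\gamma}=\text{constant}+o(\xi^{-\gamma}).
\end{equation}

For $\gamma'<\gamma$, the coefficients $c_{\gamma'}$ of the two kernels can differ only
if $\gamma'$ is an odd integer. The term $\xi^{1-\gamma}$ of $T\delta$ is not constant,
so it must be cancelled by $N_2-N_1$. Hence $\gamma=2m$ for an integer $m\geqslant1$.
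As $\sin\pi m=0$, the series $N_2-N_1$ has no term $\xi^{-e}$ with
$2m-1<e\leqslant2m$. So \eqref{eq:r3} yields
\[
\delta=\frac d\alpha\,\xi^{1-2m}-\frac{d\,v_{2m}}T\,\xi^{-2m}+o(\xi^{-2m}).
\]
Return to \eqref{eq:r1}, in the form
\[
M_2-M_1=\frac\delta\xi\,\bigl(\alpha-\xi M_2'\bigr)+O(\xi^{-4m}).
\]
Neither $M_1$ nor $M_2$ contains an odd integer power of $\xi$. Comparing the
coefficients of $\xi^{-2m-1}$, we get $v_{2m}=0$.

On the other hand, $(1-z^{-2m})/(z^2-1)=z^{-2}+z^{-4}+\dots+z^{-2m}$, and
\[
\pv\int_0^\infty\frac{z^{2\alpha-s-1}}{1-z^{2\alpha}}\,dz=-\theta\cot s\theta,
\qquad0<s<2\alpha .
\]
Analytic continuation in $s$ computes the finite parts at odd integers $s$, none of
which is a pole. Thus
\[
v_{2m}=-\frac2\alpha\bigl(\cot\theta+\cot3\theta+\dots+\cot(2m-1)\theta\bigr).
\]
The sum is nonzero by ($*$), a contradiction.

\emph{Step 7: the other pairs in case (ii).} Suppose that one kernel is of rational
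type and the other of mixed type. By \eqref{eq:formal}, the first has the rational part
of the power kernel, up to a constant. By Step 6 it is the power kernel. So we may
assume that both kernels are of mixed type.

Then $j\alpha+l+\gamma\in\alpha+\mathbb Z$, with $j\geqslant1$ and $\gamma\in G$, forces
$j=1$ and $\gamma=0$. Also $q_{l0}=0$ for odd $l$, since $\alpha$ is irrational. The
terms of $\Theta_+-\Theta_-$ with exponent in $-\alpha+\mathbb Z$ are therefore
\[
-4c\sum_{n\geqslant0}e_n^0\,\nu^{(n)}(T)\,\zeta^{-\alpha-n-1},
\]
where $e_n^0$ is the part of $e_n$ with $\gamma=0$. For $0<s<2\alpha$,
\[
\int_0^\infty L_0(z)\,z^{-s-1}dz=\frac\pi s\Bigl(\cot s\theta-\cot\frac{\pi s}2\Bigr).
\]
By analytic continuation, $p_{l0}=\cot(l\theta)/l$ for odd $l$. So \eqref{eq:en} gives
\[
\sum_{n\geqslant0}i^ne_n^0z^n=\frac1{1-z^2}
\exp\Bigl(-2i\sum_{l=1,3,\dots}\frac{\cot l\theta}{l}\,z^l\Bigr).
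\]
If every cotangent is replaced by $-i$, the right-hand side becomes $(1+z)^{-2}$, all of
whose coefficients are nonzero. By ($*$), $e_n^0\neq0$ for every $n$. Hence
\eqref{eq:formal} implies \eqref{eq:jets}, and Step 2 gives $k_1=k_2$.
\end{proof}

\begin{corollary}
\label{cor:main}
For all but countably many pairs $(\alpha,\beta)\in(0,1]\times(0,\infty)$, the
multipliers of \eqref{eq:ip} determine $A$ among the functions allowed in
Definition~\ref{def:kernel}. This holds for every $\beta$ if $\alpha=1/2$ or if $\alpha$
is an algebraic irrational.
\end{corollary}

\begin{proof}
Only countably many pairs have both $e^{i\pi/\alpha}$ algebraic and
$\beta\in\mathcal C$. Take any other pair, and two functions with the same multipliers.
If one of them is nonconstant, case (i) or (ii) of Theorem~\ref{thm:main} applies. If
both are constant, they agree because $c$ is determined. The order $\alpha=1/2$ falls
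under (iii). If $\alpha$ is an algebraic irrational, then
$e^{i\pi/\alpha}=(-1)^{1/\alpha}$ is transcendental by the Gelfond--Schneider theorem.
\end{proof}

\begin{example}
The example in \cite{nt} has orders $\alpha=1/3$ and $\beta=\pi$. By case (i), every
kernel with these orders and nonconstant $A$ is distinguished by its multipliers from
all other real general analytic kernels on $[0,T]$. The same is true of the
Mittag-Leffler kernel $t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ for every irrational
$\alpha\in(0,1)$. By cases (ii) and (iii), it is also true of the tempered kernel
$t^{\alpha-1}e^{-t}$ for $\alpha=1/\sqrt2$ and $\alpha=1/2$.
\end{example}

\begin{remark}
The normalizations are needed. The kernel $-k$ gives the same singular values as $k$.
So do the kernel $\lambda k(\lambda t)$ on $[0,T/\lambda]$, for $\lambda>0$, and the
complex kernel $e^{i\omega t}k(t)$, for real $\omega$.
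\end{remark}

\begin{remark}
We do not know whether uniqueness fails for any of the remaining pairs, which include
$(1,1)$ and $(1/3,1)$. For these two, the local terms of \eqref{eq:Theta} occur at the
same orders as terms of the $\mu^j\Omega_j$, and our argument does not separate them.
\end{remark}


\end{document}
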